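# Follow the tail: Inconsistency of overfitting with kernels of any smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haas, Holzmüller, von Luxburg and Steinwart (2023) proved that, in fixed dimension $d$, estimators are inconsistent if they fit the data below the noise level with an RKHS norm comparable to that of the minimum-norm interpolant. Their theorem requires a Sobolev RKHS of order $s<3d/4$. We show that for $d\ge3$ no upper bound on the smoothness is needed. Our lower bound on the excess risk depends on the kernel only through its spectral tail. It holds simultaneously for all kernels with a radially nonincreasing spectral density, so it covers Matérn and Gaussian kernels with data-dependent bandwidths. Within this class, we characterize the kernels for which the conclusion of Haas et al. is true. For Sobolev kernels, it is true if and only if $d\ge3$ or $s<d$, and for $d\ge3$ we find the optimal dependence of the risk on the amount of overfitting and on the norm. The main tool is a construction of stable band-limited interpolants at random points.

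## 1 Introduction

An estimator overfits benignly if it is consistent although it fits the label noise. In fixed dimension, minimum-norm interpolation with the Laplace kernel does not have this property (Rakhlin and Zhai, 2019; Buchholz, 2022). Haas et al. (2023, Theorem 1) showed that the obstruction is not tied to one algorithm. Every function whose training error lies a constant fraction below the noise level, and whose norm is within a constant factor of the minimum interpolating norm, has excess risk bounded away from zero.

That theorem applies to Sobolev spaces $H^s$ with $d/2<s<3d/4$. The same window appears in the Hilbert case of the recent extension by Karhadkar et al. (2026). It excludes most Matérn kernels and all analytic kernels. In dimension three it even excludes the Matérn-$3/2$ kernel.

One might expect smoother kernels to be easier, since they penalize narrow spikes more heavily. But the norm budget is set by the minimum-norm interpolant, and a few clustered inputs can make that budget very large. This can defeat the conclusion: for $d\le2$ and $s\ge d$, we show that it is false. For $d\ge3$, we show that clusters never dominate. This gives:

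- a risk lower bound that is uniform over all kernels with radially nonincreasing spectral density (Theorem 1);
- a necessary and sufficient condition on such a kernel for the conclusion of Haas et al. (Theorem 3);
- the full range of admissible Sobolev orders in every dimension, with sharp exponents for $d\ge3$ (Theorem 5).

Our lower bounds also need less from the data. We assume neither Gaussian noise, nor a smooth target, nor a lower bound on the input density.

The main technical step is Theorem 9. For $d\ge3$, noisy labels at $n$ random points can be interpolated with frequencies of size $O(n^{1/d})$ and bounded $L_2$-norm, although the closest inputs are only about $n^{-2/d}$ apart.

## 2 Setup and prerequisites

**Notation.** $B_r$ is the closed Euclidean ball of radius $r$ around $0$. Constants $c,C>0$ may change from line to line. They may depend on $d$, on the data distribution, on the exponent $\kappa$ below, and on the kernel in statements that fix one. Unless stated otherwise, they do not depend on $n$, $L$, $c_{\rm fit}$ or $C_{\rm norm}$. The constants in failure probabilities $O(\cdot)$ may also depend on $c_{\rm fit}$.

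**Regression setup.** The data set $D=((x_i,y_i))_{i\le n}$ is drawn i.i.d. from a distribution $P$ on $\mathbb R^d\times\mathbb R$. Put $f^*(x)=\mathbb E[y|x]$, $\varepsilon=y-f^*(x)$ and $\sigma^2=\mathbb E\varepsilon^2$. The training error and the excess risk are
$$R_D(f)=\frac1n\sum_{i}(f(x_i)-y_i)^2,\qquad \mathcal E(f)=\|f-f^*\|^2_{L_2(P_X)}.$$

**Overfitting with small norm.** Let $k$ be a kernel with RKHS $(\mathcal H_k,\|\cdot\|_k)$, and let $f_{\infty,0}$ be the minimum-norm interpolant of $D$. Following Haas et al. (2023), for $c_{\rm fit}\in(0,1]$ and $C_{\rm norm}>0$ we consider functions $f\in\mathcal H_k$ with

- **(O)** $R_D(f)\le(1-c_{\rm fit})\sigma^2$,
- **(N)** $\|f\|_k\le C_{\rm norm}\|f_{\infty,0}\|_k$.

Kernel ridge regression and gradient flow started at zero satisfy (N) with $C_{\rm norm}=1$ (Haas et al., 2023, Proposition 2).

We call $k$ *harmful for $P$* if for all $c_{\rm fit}$ and $C_{\rm norm}$ there is $c=c(c_{\rm fit},C_{\rm norm})>0$ such that, with probability tending to one, every $f$ with (O) and (N) has $\mathcal E(f)\ge c$.

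## 3 Related work

**Norm-bounded estimators.** Haas et al. (2023, Theorem 1), building on Buchholz (2022), prove that kernels with RKHS equivalent to $H^s(\Omega)$, $d/2<s<3d/4$, are harmful, with failure probability $O(1/n)$. They assume:

- **(D1)** $P_X$ has a density bounded above and below on a bounded Lipschitz domain $\Omega$, the noise is independent and Gaussian, and $f^*\in C_c^\infty(\Omega)\setminus\{0\}$.

Karhadkar et al. (2026) treat exact interpolants in $W^{s,p}$ for $d/p<s<3d/(2p)$, with general losses and sub-Gaussian labels. For $p=2$, their lower bound has order $C_{\rm norm}^{-2d/(2s-d)}$. We consider only Hilbert norms and the squared loss.

**Particular estimators.** For smoother kernels, the results we know of concern specific linear estimators. Haas et al. (2023, Theorem 6) prove inconsistency in expectation for Sobolev dot-product kernels on the sphere. Y. Li et al. (2024) and Yang (2025) rule out polynomial rates for minimum-norm interpolation. Beaglehole et al. (2023) treat translation-invariant kernels on a grid. Mallinar et al. (2022) and Medvedev et al. (2024) study the Gaussian kernel through a non-rigorous Gaussian design ansatz.

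**Sources of the techniques.** The role of spectral tails as implicit regularization is familiar from Bartlett et al. (2020) and Barzilai and Shamir (2024). For Sobolev norms, Proposition 7 is a version of classical empirical process bounds (van de Geer, 2000). Related trade-offs appear in Ghosh and Belkin (2023) and Wang et al. (2024).

Narcowich and Ward (2004) use band-limited interpolants at the inverse separation distance. Building Lagrange functions as products over separated subsets and nearby nodes comes from W. Li and Liao (2021), Kunis and Nagel (2020) and W. Li (2024). Our size-dependent clustering is in the spirit of Fröhlich and Spencer (1981). The Plancherel step in Lemma C.1 follows Gallagher (1970).

## 4 Inconsistency of overfitting with smooth kernels

### 4.1 Beyond Sobolev spaces: a bound in terms of the spectral tail

**Assumption on the data.**

- **(D)** $P_X$ is supported in $B_{1/2}$ and has a Lebesgue density bounded by some $\bar p$. Moreover, $\mathbb E[|y|^5|x]$ is bounded and $\sigma^2>0$.

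The radius $1/2$ only fixes the unit of length. After rescaling, (D1) is a special case of (D).

**Assumption on the kernel.** We call $k$ *monotone* if
$$k(x,x')=\int\hat k(\xi)e^{\mathrm i\xi\cdot(x-x')}\,d\xi$$
for a nonzero integrable $\hat k\ge0$ that is a nonincreasing function of $|\xi|$. Matérn, Gaussian and inverse multiquadric kernels are monotone. So are sums and dilations of monotone kernels. The RKHS consists of the functions $f(x)=\int\hat f(\xi)e^{\mathrm i\xi\cdot x}d\xi$ with $\|f\|_k^2=\int|\hat f|^2/\hat k<\infty$.

Define the sharp and the soft spectral tail by
$$t_k(r)=\int_{|\xi|>r}\hat k(\xi)\,d\xi,\qquad T_k(r)=\int\hat k(\xi)\min(1,|\xi|/r)^r\,d\xi .$$
Both are nonincreasing in $r$, and $t_k\le T_k$. The soft tail matters for kernels such as the Gaussian, because on a bounded set low frequencies can imitate high ones at an exponential cost. Splitting the integral at $|\xi|=Lr/2$ gives
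$$T_k(Lr)\le t_k(Lr/2)+2^{-(L-1)r}\,T_k(r),\qquad L\ge1.\tag{1}$$

**Theorem 1 (Small-norm overfitting is inconsistent at any smoothness).** *Let $d\ge3$, let (D) hold, and fix $\kappa\in(0,1]$ with $\kappa<d/2-1$. There are $A,c>0$, depending only on $P$ and $\kappa$, with the following property. Put $r_n=An^{1/d}$, and let $c_{\rm fit}\in(0,1]$ and $L\ge1$. With probability $1-O(n^{-\kappa})$, simultaneously for all monotone kernels $k$ and all $C_{\rm norm}>0$ with*
$$C_{\rm norm}^2\,T_k(Lr_n)\le c\,c_{\rm fit}^2\,T_k(r_n),\tag{2}$$
*every $f\in\mathcal H_k$ with (O) and (N) satisfies*
$$\mathcal E(f)\ge c\,c_{\rm fit}^2\,L^{-d}\sigma^2 .$$

In words: if the spectral tail drops by a sufficiently large constant factor between $r_n$ and $Lr_n$, overfitting costs an excess risk of order at least $L^{-d}$. The kernel may be chosen after seeing the data, and $L$ may depend on $n$. For $d\ge5$ one can take $\kappa=1$.

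**Proof idea.** A function with (O) correlates with the noise. Achieving this correlation with frequencies below $Lr_n$ costs excess risk of order $c_{\rm fit}^2L^{-d}$. Achieving it with higher frequencies costs a squared norm of order $c_{\rm fit}^2n/T_k(Lr_n)$ (Proposition 7). The main work is to show that the available budget is only of order $C_{\rm norm}^2n/T_k(r_n)$ (Theorem 8). Appendix E combines these facts. ∎

**Remark 2 (Spikes are necessary).** Suppose that estimators satisfy (O) and (N), with fixed constants, for a sequence of monotone kernels $k_n$, and that they are consistent. Then for every fixed $L$, with probability tending to one, $T_{k_n}(Lr_n)\ge c\,c_{\rm fit}^2C_{\rm norm}^{-2}T_{k_n}(r_n)$. So a fixed share of the tail must sit at scales much finer than the typical sample spacing.

The spiky-smooth kernels of Haas et al. (2023, Theorem 8) supply such a share when the spike height is read as the ridge $n\rho_n$ of their Eq. (1). This normalization matters: by Theorem 1, a spike of height $o(n^{-1/d})$ on top of a Laplace kernel is too low.

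### 4.2 Which kernels are harmful?

**Theorem 3 (Characterization).** *Let $d\ge3$ and let $k$ be monotone. Consider the condition*
$$\limsup_{r\to\infty}\frac{T_k(L_0r)}{T_k(r)}<1\quad\text{for some }L_0>1.\tag{T}$$
*If (T) holds, then $k$ is harmful for every $P$ with (D). If (T) fails, then $k$ is harmful for no $P$ with (D) and $f^*\in\mathcal H_k$.*

By (1), a sufficient condition for (T) is that, for some $\beta>0$,
$$t_k(Lr)\le CL^{-\beta}t_k(r)\quad\text{for all }L,r\ge1.\tag{T'}$$
This holds whenever $|\xi|^{d+\beta}\hat k(\xi)$ is nonincreasing, up to constant factors, for $|\xi|\ge1$. In particular it holds for all Matérn, Gaussian and inverse multiquadric kernels. On the other hand, (T) forces $T_k$ to decay polynomially, so it fails for $\hat k(\xi)=(e+|\xi|)^{-d}\log^{-2}(e+|\xi|)$.

**Corollary 4 (Adaptive bandwidths and the Gaussian kernel).** *Let (D) hold.*

*(i) Let $d$ and $\kappa$ be as in Theorem 1, and let $f^*\ne0$ in $L_2(P_X)$. Let $k$ be monotone with (T') and bounded $\hat k$, and put $k_\gamma(x,x')=k(x/\gamma,x'/\gamma)$. There is $c=c(c_{\rm fit},C_{\rm norm})>0$ such that, with probability $1-O(n^{-\kappa})$, for all $\gamma>0$ every $f$ satisfying (O) and (N) for $k_\gamma$ has $\mathcal E(f)\ge c$.*

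*(ii) Let $d\ge1$ and let $k$ be a fixed Gaussian kernel. With probability $1-O(1/n)$, every $f$ satisfying (O), and (N) with $C_{\rm norm}=\exp(n^{1/d})$, has $\mathcal E(f)\ge c\,c_{\rm fit}^2\sigma^2$.*

### 4.3 Sobolev kernels and neural kernels

**Theorem 5 (The full Sobolev range).** *Let (D) hold with $P_X(\Omega)=1$ for a bounded Lipschitz domain $\Omega$. Let $\mathcal H_k$ be equivalent to $H^s(\Omega)$, $s>d/2$. Put*
$$\alpha=\frac d{\min(2,2s-d)},\qquad \Gamma=\sigma^2\,c_{\rm fit}^{\frac{4s}{2s-d}}\,C_{\rm norm}^{-\frac{2d}{2s-d}} .$$

*(i) Suppose that $d\ge3$ or $s<d$, that is, $\alpha>1$. Let $\kappa\in(0,1]$ with $\kappa<\alpha-1$, and let $C_{\rm norm}\ge1$. With probability $1-O(n^{-\kappa})$, every $f$ with (O) and (N) has $\mathcal E(f)\ge c\,\Gamma$.*

*(ii) Suppose that $d\ge3$, $f^*\in H^s(\Omega)$ and $C_{\rm norm}\ge C$. With probability tending to one, some $f$ with (O) and (N) has $\mathcal E(f)\le C\,\Gamma$.*

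*(iii) Suppose that $d\le2$, $s\ge d$ and (D1) holds. There are data-dependent functions $f_n$ such that $R_D(f_n)$, $\mathcal E(f_n)$ and $\|f_n\|_k/\|f_{\infty,0}\|_k$ all tend to zero in probability.*

For $s<3d/4$ we have $\alpha>2$. Hence (i) contains Theorem 1 of Haas et al. (2023), including its failure probability $O(1/n)$. Part (ii) shows that both exponents in $\Gamma$ are optimal. Part (iii) shows that the range in (i) cannot be enlarged. It applies, for example, to the Laplace kernel on an interval. The proof is in Appendix F.

**Remark 6 (Neural kernels).** Haas et al. (2023, Lemma E.1) show that stereographic projection of an open sphere cap turns a kernel with RKHS equivalent to $H^s(\mathbb S^d)$ into one with RKHS equivalent to $H^s$ of a ball. It preserves excess risks, norms in the restricted RKHS, and two-sided density bounds. So Theorem 5(i) holds on caps.

The deep ReLU NNGP kernels in their Theorem 4 have $s=(d+3)/2$, and the requirement $d\ge6$ there improves to $d\ge3$. For $d\ge3$, every other neural kernel with a Sobolev RKHS is covered as well.

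## 5 The norm budget via band-limited interpolation

Theorem 1 compares what overfitting costs with what (N) allows. The first half holds in every dimension.

**Proposition 7 (The price of overfitting).** *Let (D) hold and let $r\ge n^{1/d}$. With probability $1-O(1/n)$, uniformly in $r$, all monotone $k$ and all $f\in\mathcal H_k$ with (O) satisfy*
$$c_{\rm fit}^2\le C\Big(\frac{r^d}{n}\,\mathcal E(f)+\frac{T_k(r)}{n}\,\|f\|_k^2\Big).$$

**Theorem 8 (Norm of the minimum-norm interpolant).** *Under the assumptions of Theorem 1, there are $a,A>0$ such that, with probability $1-O(n^{-\kappa})$, all monotone $k$ satisfy*
$$\frac{c\,n}{T_k(an^{1/d})}\le\|f_{\infty,0}\|_k^2\le\frac{C\,n}{T_k(An^{1/d})}.$$

A monotone spectral density is a mixture of indicators of balls. The upper bound therefore reduces to the following statement, in which no kernel appears.

**Theorem 9 (Stable band-limited interpolation).** *Under the assumptions of Theorem 1, there is $A=A(d,\bar p,\kappa)\ge1$ such that the following holds for $r_n=An^{1/d}$, with probability $1-O(n^{-\kappa})$. For every $\tau>0$, some interpolant $g_\tau$ of $D$ has Fourier support in $B_\tau$ and*
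$$\|g_\tau\|^2_{L_2(\mathbb R^d)}\le C\,n\,\tau^{-d}\max(1,r_n/\tau)^{r_n}.$$
*In every dimension $d\ge1$, this bound and the upper bound of Theorem 8 hold with probability $1-O(1/n)$ if the factor $Cn$ is replaced by $Cn^9$.*

**Proof idea.** For each input we build a polynomial of degree $O(n^{1/d})$ that equals one there and vanishes at all other inputs. A clustering argument cancels all but a few exceptional inputs at bounded cost. We repeat it on dyadic annuli around the given input, at finer resolution on the smaller annuli. An exceptional point in the $j$-th annulus then costs a factor of about $2^j$ and occurs with probability almost as small as $2^{-jd}$. So the polynomial has bounded moments of any given order $q<d$. The $L_2$-norm of the interpolant needs the second moment, which is where $d\ge3$ enters. ∎

## 6 Conclusion

For monotone kernels in dimension at least three, the decay of the spectral tail decides whether overfitting with small norm is harmful, and high smoothness offers no escape. In dimensions one and two, close pairs of inputs can inflate the norm budget enough to pay for harmless spikes.

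**Future work.** For $d\le2$ we have treated only Sobolev and Gaussian kernels. We have not tracked how the constants depend on $d$. Lemma B.4 uses no Hilbert structure, so it may also help to enlarge the range of $W^{s,p}$ spaces in Karhadkar et al. (2026).

## A Sums of local scores

Extend $D$ to an infinite i.i.d. sequence. Let $\Pi$ consist of its first $n'$ terms, where $n'$ is an independent Poisson variable with mean $2n$. Then $\Pi$ is a Poisson process with intensity $2nP$, and it contains $D$ with probability at least $1-e^{-cn}$.

We use the Mecke formula (Last and Penrose, 2017, Chapter 4). For a Poisson process $\Pi$ with atomless intensity $\mu$ and any measurable $F\ge0$,
$$\mathbb E\sum_{z_1,\dots,z_m\in\Pi\text{ distinct}}F(z_1,\dots,z_m,\Pi\setminus\{z_1,\dots,z_m\})=\int\mathbb EF(z_1,\dots,z_m,\Pi)\,d\mu^m .$$

**Lemma A.1.** *Let $\eta\in(0,1)$ and $m>1$. Suppose that $\zeta(z,\Pi)\ge0$ depends only on $z=(x,y)$ and on the points of $\Pi$ whose inputs lie within distance $\varrho=n^{(\eta/2-1)/d}$ of $x$. If $\int\mathbb E\zeta(z,\Pi)^m\,dP(z)$ is bounded in $n$, then*
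$$\sum_{z\in\Pi}\zeta(z,\Pi\setminus\{z\})\le Cn\quad\text{with probability }1-O(n^{1-m(1-\eta)}).$$

*Proof.* By Mecke's formula and Markov's inequality, all scores are at most $n^{1-\eta}$ with the stated probability. Tile $\mathbb R^d$ by cubes of side $\varrho$. By the Poisson tail bound, every cube contains at most $Cn^{\eta/2}$ inputs, except with probability $O(ne^{-n^{\eta/2}})$. On both events, the total score $V_j$ in cube $j$ equals $V_j'=\min(V_j,b)$, where $b=Cn^{1-\eta/2}$.

Sort the cubes into $3^d$ families by their indices modulo $3$. Within a family the $V'_j$ are independent. Since $e^u\le1+2u$ on $[0,1]$, each family satisfies
$$\mathbb E\exp\Big(\sum_jV_j'/b\Big)\le\exp\Big(2\sum_j\mathbb EV_j/b\Big)\le e^{Cn/b}.$$
Its sum therefore exceeds $(C+1)n$ with probability at most $e^{-n/b}$. ∎

Let $N_i=\#\{j\le n:|x_j-x_i|\le n^{-1/d}\}\ge1$. The corresponding counts in $\Pi$ have bounded moments of all orders. Lemma A.1 with $m=5/2$ and $\eta=1/5$ gives
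$$\sum_i(y_i^2+\varepsilon_i^2)N_i\le Cn\quad\text{with probability }1-O(1/n).\tag{A.1}$$

## B Proof of Theorem 9

### B.1 Lagrange polynomials for a Poisson process

We say that a polynomial $Q$ *cancels* a finite set $S\subset\mathbb R^d\setminus\{0\}$ if $Q(0)=1$ and $Q|_S=0$. Write $\|Q\|_{B_\rho}=\max_{B_\rho}|Q|$. The extremal property of Chebyshev polynomials, applied on lines through $0$, gives
$$|Q(x)|\le(2|x|/\rho)^{\deg Q}\,\|Q\|_{B_\rho}\qquad\text{for }|x|\ge\rho.\tag{B.1}$$

For $0<u\le\rho$, let $m$ be the least odd integer with $m\ge\rho/u$. The function $\sin(m\arcsin t)/(mt)$ is an even polynomial in $t$ of degree $m-1$. Substituting $t=|x|/\rho$ yields a polynomial $\psi_{u,\rho}$ in $x$ with
$$\psi_{u,\rho}(0)=1,\qquad\deg\psi_{u,\rho}\le2\rho/u,\qquad|\psi_{u,\rho}(x)|\le\min(1,u/|x|)\ \text{ on }B_\rho.\tag{B.2}$$

**Lemma B.1 (Separated sets).** *There is $b_0=b_0(d)\ge1$ with the following property. Let $S\subset B_\rho\setminus\{0\}$, let the points of $S\cup\{0\}$ have mutual distances at least $r$, and let $b\ge b_0$. Then some $Q$ of degree at most $Cb\rho/r$ cancels $S$ and has $\|Q\|_{B_\rho}\le1+Cb^{-d-1}$.*

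*Proof.* We may assume $S\neq\emptyset$, so that $r\le\rho$. Put $\psi=\psi_{r/b,2\rho}^{d+1}$ and $S_0=S\cup\{0\}$. By (B.2) and a packing bound, every $x\in B_\rho$ satisfies
$$\sum_{z\in S_0,\ |z-x|\ge r/2}|\psi(x-z)|\le\vartheta:=Cb^{-d-1}.$$
Choose $b_0$ so that $\vartheta\le1/2$. The matrix $(\psi(z-z'))_{z,z'\in S_0}$ has unit diagonal and absolute off-diagonal row sums at most $\vartheta$. Hence some $Q=\sum_zv_z\psi(\cdot-z)$ with $\max|v_z|\le1/(1-\vartheta)$ cancels $S$. At most one $z$ is closer than $r/2$ to any given $x$. So $\|Q\|_{B_\rho}\le(1+\vartheta)/(1-\vartheta)\le1+4\vartheta$. ∎

Call a finite set $F\subset\mathbb R^d\setminus\{0\}$ *$\delta$-tight* if $F\cup\{0\}$ has a spanning tree whose edge lengths $|e|$ satisfy
$$\prod_e\max(1,|e|/\delta)\le8^{|F|}.$$
Let $K_\delta(S)$ be the largest size of a $\delta$-tight subset of $S$. Three properties are immediate:

- Disjoint unions of $\delta$-tight sets are $\delta$-tight.
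- For $\delta\le1$, every $\delta$-tight set is $1$-tight.
- A $1$-tight set with $m$ points lies in $B_{m8^m}\subset B_{16^m}$.

**Lemma B.2 (Only a tight set is expensive).** *There is $C_1=C_1(d)\ge1$ such that for all $\rho,\delta>0$ and every finite $S\subset B_\rho\setminus\{0\}$ the following holds. There are a $\delta$-tight $F\subset S$ and a polynomial $Q$ that cancels $S\setminus F$, with $\deg Q\le C_1\rho/\delta$ and $\|Q\|_{B_\rho}\le C_1$.*

*Proof.* By scaling, assume $\delta=1$.

**Step 1: Clustering.** Start from the partition of $S$ into singletons. While two blocks $G,G'$ satisfy $\operatorname{dist}(G,G')\le\min(|G|,|G'|)^3$, merge them. Every block with $m$ points has a spanning tree with
$$\sum_e\log_2\max(1,|e|)\le3(m-1-\log_2m).$$
This is clear for $m=1$. Merging blocks of sizes $m_1\le m_2$ adds an edge of length at most $m_1^3$. The new sum is then at most $3(m_1+m_2-1-\log_2(2m_2))$, and $2m_2\ge m_1+m_2$.

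Let $F$ be the union of the final blocks $G$ with $\operatorname{dist}(0,G)\le|G|^3$. Joining such a block to $0$ adds at most $3\log_2|G|$ to the sum. So each of these blocks is $1$-tight, and so is $F$.

**Step 2: Cancelling the other blocks.** Fix $j\ge0$. The remaining blocks with $2^j\le|G|<2^{j+1}$ have distance more than $8^j$ from each other and from $0$. Split their union into $2^{j+1}$ classes, each with at most one point from every block. Apply Lemma B.1 to each class with $r=8^j$ and $b=b_02^j$.

The product of all these polynomials cancels $S\setminus F$. Its degree is at most $C\rho\sum_j2^{j+1}4^{-j}$. Its norm on $B_\rho$ is at most $\exp(C\sum_j2^{j+1}2^{-j(d+1)})$. Both series converge. ∎

**Lemma B.3 (Tight sets are rare).** *There is $C_0=C_0(d)$ such that every finite Poisson process $S$ on $\mathbb R^d$ with intensity density at most $\lambda$ satisfies $\mathbb P(K_\delta(S)=m)\le(C_0\lambda\delta^d)^m$ for all $m\ge0$.*

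*Proof.* Let $m\ge1$. There are $(m+1)^{m-1}\le e^mm!$ trees on $\{0,\dots,m\}$. For a given tree, the indicator of the tightness inequality is at most $\prod_e8^{d+1}\max(1,|e|/\delta)^{-d-1}$. Integrating out the $m$ points, leaves first, gives $(C\delta^d)^m$. By Mecke's formula, the expected number of $\delta$-tight subsets of size $m$ is at most $(\lambda^m/m!)\,e^mm!\,(C\delta^d)^m$. ∎

**Lemma B.4 (Moments of Lagrange polynomials).** *Let $0<q<d$. There are $C,\lambda_0>0$, depending only on $d$ and $q$, and a function $W(S)$ determined by the family of $1$-tight subsets of $S$, such that:*

*(i) If $S\subset B_R\setminus\{0\}$ is finite and $R\ge\max(1,K_1(S))$, then some $Q$ with $\deg Q\le CR$ and $\|Q\|_{B_R}\le W(S)$ cancels $S$.*

*(ii) If $S$ is a finite Poisson process with intensity density at most $\lambda_0$, then $\mathbb EW(S)^q\le C$.*

*Proof.* Fix $\theta\in(q/d,1)$ and $q'\in(q,\theta d)$. For integers $\ell,j\ge1$, put
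$$S_{\ell,j}=\{x\in S:2^{-j}\ell<|x|\le2^{1-j}\ell\},\qquad m_{\ell,j}=K_{2^{-\theta j}}(S_{\ell,j}),\qquad Y_\ell=\prod_{j\ge1}2^{jm_{\ell,j}}.$$
Define $W(S)=C_2^\ell Y_\ell$ at $\ell=\max(1,K_1(S))$. The constant $C_2=C_2(d,\theta)$ is fixed in Step 3. Steps 1 to 3 use this value of $\ell$.

**Step 1: Regular points.** Apply Lemma B.2 to $S$ with $(\rho,\delta)=(R,1)$. This gives $Q_0$ and $F_0$ with $|F_0|\le\ell$. For $j\ge1$, apply it to $S_{\ell,j}$ with $(\rho,\delta)=(2^{1-j}\ell,2^{-\theta j})$. This gives $Q_j$ and $F_j$ with $|F_j|\le m_{\ell,j}$ and
$$M_j:=\deg Q_j\le2C_1\ell\,2^{-(1-\theta)j}.$$
By (B.1), $\|Q_j\|_{B_\ell}\le(2^jC_1)^{M_j}$. This also holds if $M_j=0$, since then $Q_j=1$. As $\sum_jjM_j\le C\ell$, the product $\prod_{j\ge1}Q_j$ has degree at most $C\ell$ and norm at most $C^\ell$ on $B_\ell$.

**Step 2: Exceptional points.** It remains to cancel $F_0\setminus B_\ell$ and $\bigcup_{j\ge1}F_j$. The latter union is $1$-tight, so there are at most $2\ell$ such points $z$ in total. For each, use the factor $1-\langle x,z\rangle/|z|^2$. Its norm on $B_\ell$ is $1+\ell/|z|$. This is at most $2$ for $z\notin B_\ell$, and at most $2^{j+1}$ for $z\in F_j$ with $j\ge1$.

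Let $\tilde Q$ be the product of these factors and of all $Q_j$ with $j\ge1$. Then $M:=\deg\tilde Q\le C\ell$ and $\|\tilde Q\|_{B_\ell}\le C^\ell Y_\ell$.

**Step 3: Damping.** The polynomial $Q=Q_0\tilde Q\,\psi_{\ell,R}^M$ cancels $S$. Its degree is at most $C_1R+M+2MR/\ell\le CR$. By (B.1) and (B.2),
$$\|Q\|_{B_R}\le C_12^M\|\tilde Q\|_{B_\ell}\le C_2^\ell Y_\ell$$
for a suitable $C_2$. This proves (i).

**Step 4: Moments.** For each deterministic $\ell$, the annuli are disjoint, so the $m_{\ell,j}$ are independent. Lemma B.3 gives
$$\mathbb EY_\ell^{q'}\le\prod_{j\ge1}\sum_{m\ge0}\big(C_0\lambda_02^{-(\theta d-q')j}\big)^m\le2$$
for small $\lambda_0$, uniformly in $\ell$. It also gives $\mathbb P(\max(1,K_1(S))=\ell)\le(C_0\lambda_0)^{\ell-1}$. By Hölder's inequality,
$$\mathbb EW(S)^q\le2\sum_{\ell\ge1}C_2^{q\ell}(C_0\lambda_0)^{(\ell-1)(1-q/q')}.$$
Since $C_2$ does not depend on $\lambda_0$, the series converges for small $\lambda_0$. ∎

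### B.2 From polynomials to band-limited interpolants

**Step 1: Lagrange polynomials for the sample.** Let $d\ge3$. Choose $m$ with $1+\kappa<m<\min(d,5)/2$, then $q\in(2m,d)$, and $\eta$ with $m(1-\eta)=1+\kappa$. Put $\ell_n=\frac{\eta}{2d}\log_{16}n$ and $R=A_0n^{1/d}$. For $z=(x,y)\in\Pi$, let
$$S_z=\{R(x'-x):(x',y')\in\Pi\setminus\{z\}\}\subset B_R.$$
Under Mecke's formula, $S_z$ is a Poisson process with intensity density at most $\lambda=2\bar pA_0^{-d}$. Choose $A_0\ge1$ so large that $\lambda\le\lambda_0$ and $\sum_{j>\ell_n}(C_0\lambda)^j\le2n^{-2}$.

By Lemma B.3, with probability $1-O(1/n)$ every $z\in\Pi$ has $K_1(S_z)\le\ell_n\le R$. On this event, all $1$-tight subsets of $S_z$ lie in the ball $B'$ of radius $16^{\ell_n}=n^{\eta/(2d)}$. Hence $W(S_z)=W(S_z\cap B')$.

Consider the score $y^2\,W(S_z\cap B')^2\,(1+|S_z\cap B_{A_0}|)$. It is local in the sense of Lemma A.1. Its $m$-th moment is bounded by Lemma B.4(ii), Hölder's inequality and (D).

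Lemmas A.1 and B.4(i) now give the following with probability $1-O(n^{-\kappa})$. There are polynomials $Q_i$ of degree at most $M$, where $M$ is a deterministic integer with $n^{1/d}\le M\le Cn^{1/d}$, such that
$$Q_i(x_j-x_i)=\mathbf 1_{i=j},\qquad\|Q_i\|_{B_1}\le W_i,\qquad\sum_iy_i^2W_i^2N_i\le Cn.\tag{B.3}$$

For arbitrary $d\ge1$, take $q=\eta=1/2$ instead. Mecke's formula and Markov's inequality give $\max_iW_i\le n^4$ with probability $1-O(1/n)$. By (A.1), (B.3) then holds with $Cn^9$ on the right. This is the only change needed for the last sentence of the theorem.

**Step 2: The interpolant.** Let $\chi(x)=\prod_{l=1}^d\operatorname{sinc}(2\sqrt d\,x^{(l)})$, where the $x^{(l)}$ are the coordinates of $x$ and $\operatorname{sinc}u=\sin(u)/u$. It has Fourier support in $B_{2d}$ and satisfies $|\chi(x)|\le\min(1,1/(2|x|))$. Choose $A$ with $r_n=An^{1/d}\ge2d(d+2)M$. For $\tau>0$, put $t=\tau/r_n$, $u=tn^{1/d}=\tau/A$ and
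$$g_\tau(x)=\sum_iy_i\,Q_i(x-x_i)\,\chi(t(x-x_i))^M\,\chi(u(x-x_i))^{d+1}.$$
This function interpolates $D$. Multiplication by a polynomial does not enlarge the Fourier support. So $g_\tau$ has Fourier support in the ball of radius $2d(tM+(d+1)u)\le\tau$.

**Step 3: Its norm.** Put $v_i=|y_i|W_i$ and $\omega(x)=\min(1,|x|^{-d-1})$. By (B.1),
$$|g_\tau(x)|\le\max(1,1/t)^M\sum_iv_i\,\omega(u(x-x_i)).$$
Tile $\mathbb R^d$ by cubes of diameter $1/u$ with centers $z_j$, and let $s_j$ be the sum of the $v_i$ in cube $j$. The last sum is at most $C\sum_js_j\omega(u(x-z_j))$, and $\sum_j\omega(u(x-z_j))\le C$. By Cauchy–Schwarz, its squared $L_2$-norm is at most $Cu^{-d}\sum_js_j^2$.

Split every cube into $\lceil1/t\rceil^d$ subcubes of diameter at most $n^{-1/d}$. The subcube containing $x_i$ contains at most $N_i$ inputs. Hence $\sum_js_j^2\le\lceil1/t\rceil^d\sum_iv_i^2N_i$. With (B.3), this gives
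$$\|g_\tau\|_{L_2}^2\le Cn\tau^{-d}\max(1,1/t)^{2M+d}.$$
Since $2M+d\le r_n$, the bound follows. ∎

## C Proof of Proposition 7

**Lemma C.1 (Removing a polynomial).** *Let $k$ be monotone, $f\in\mathcal H_k$ and $r\ge1$. There is a polynomial $Q$ of degree at most $6r$ such that $h=f-Q$ satisfies, for all $v\in\mathbb R^n$,*
$$\|h\|^2_{L_2(P_X)}\le Cr^{-d}\,T_k(r)\|f\|_k^2,\qquad\Big(\sum_iv_ih(x_i)\Big)^2\le C(1+nr^{-d})\,T_k(r)\|f\|_k^2\sum_iv_i^2N_i .$$
*The constant depends only on $d$ and $\bar p$.*

*Proof.* Split $f=f_{\rm lo}+f_{\rm hi}$ at frequency $|\xi|=2r$.

**Step 1: Low frequencies.** Let $m=\lceil6r\rceil$, and let $Q$ be the Taylor polynomial of $f_{\rm lo}$ at $0$ of degree $m-1$. On $B_1$, the Taylor remainder of $e^{\mathrm i\xi\cdot x}$ is at most $|\xi|^m/m!\le(e/3)^m(|\xi|/2r)^m$. By Cauchy–Schwarz,
$$\sup_{B_1}|f_{\rm lo}-Q|^2\le(e/3)^{12r}\,T_k(r)\|f\|_k^2\le Cr^{-d}\,T_k(r)\|f\|_k^2 .$$
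So $f_{\rm lo}-Q$ satisfies both bounds.

**Step 2: High frequencies.** Write $\hat k(u)$ for the value of $\hat k$ at radius $u$. Monotonicity gives $u^d\hat k(2u)\le C\int_{u<|\xi|\le2u}\hat k$, and hence
$$\sum_{j\ge1}(2^jr)^d\,\hat k(2^jr)\le C\,t_k(r).\tag{C.1}$$
Thus $\|f_{\rm hi}\|_{L_2}^2\le C\hat k(2r)\|f\|_k^2\le Cr^{-d}t_k(r)\|f\|_k^2$, which is the first bound.

For the second, put $\Sigma(\xi)=\sum_iv_ie^{\mathrm i\xi\cdot x_i}$ and let $u\ge2n^{1/d}$. A point of $x_i+B_{1/u}$ lies in at most $N_i$ of the balls $x_j+B_{1/u}$. So $\sum_iv_i\mathbf 1_{x_i+B_{1/u}}$ has squared $L_2$-norm at most $|B_{1/u}|\sum_iv_i^2N_i$. For $|\xi|\le u$ we have $\int_{B_{1/u}}e^{\mathrm i\xi\cdot x}dx\ge\cos(1)|B_{1/u}|$. Plancherel's theorem therefore gives
$$\int_{B_u}|\Sigma|^2\le C(u^d+n)\sum_iv_i^2N_i .$$
This extends to all $u>0$ by enlarging the ball. Summing over dyadic shells with (C.1) yields
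$$\int_{|\xi|>2r}\hat k|\Sigma|^2\le C(1+nr^{-d})\,t_k(r)\sum_iv_i^2N_i .$$
Finally, $(\sum_iv_if_{\rm hi}(x_i))^2$ is at most $\|f\|_k^2$ times this integral. ∎

Let $V_r$ be the span of $f^*$ and the polynomials of degree at most $6r$. If $f^*$ agrees almost everywhere with a polynomial, we use that version. Then $V_r$ embeds into $L_2(P_X)$, and its dimension $J$ is of order $r^d$.

*Proof of Proposition 7.*

**Step 1: Events that do not involve the kernel.** Let $\Phi(x)\in\mathbb R^J$ list an $L_2(P_X)$-orthonormal basis of $V_r$. The set $G=\{|\Phi|^2\le bJ\}$ has $P_X(G^c)\le1/b$. Choose $b=b(P,c_{\rm fit})$ with $\mathbb E\varepsilon^2\mathbf 1_{G^c}(x)\le c_{\rm fit}\sigma^2/4$, and put $v_i=\varepsilon_i\mathbf 1_G(x_i)$. By Chebyshev's inequality, $\sum_iv_i^2\ge(1-c_{\rm fit}/2)\sigma^2n$ with probability $1-O(1/n)$.

Expand $Z=|\sum_iv_i\Phi(x_i)|^2$. Its diagonal part has mean at most $CnJ$ and variance at most $CbnJ^2$. Its off-diagonal part is centered. It has variance at most $Cn^2J$, because $\mathbb E[v_i|x_i]=0$ and $\mathbb E\langle\Phi(x_1),\Phi(x_2)\rangle^2=J$. Since $J\ge cn$, we obtain $Z\le Cnr^d$ with probability $1-O(1/n)$, where $C$ does not depend on $b$. We work on these events and on (A.1).

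**Step 2: Correlation with the noise.** Keeping only the inputs in $G$ gives
$$nR_D(f)\ge\sum_iv_i^2-2\sum_iv_i(f-f^*)(x_i).$$
So (O) implies $\sum_iv_i(f-f^*)(x_i)\ge c_{\rm fit}\sigma^2n/4$. Write $f=Q+h$ as in Lemma C.1. Since $Q-f^*\in V_r$,
$$\frac{c_{\rm fit}\sigma^2n}4\le\sqrt Z\,\big(\mathcal E(f)^{1/2}+\|h\|_{L_2(P_X)}\big)+\sum_iv_ih(x_i)\le C\sqrt{nr^d\mathcal E(f)}+C\sqrt{nT_k(r)}\,\|f\|_k .$$
Divide by $n$ and square. ∎

## D Proof of Theorem 8

**Step 1: Upper bound.** Work on the event constructed in Appendix B.2. Let $\varsigma=\sum_jb_j\mathbf 1_{B_{\tau_j}}$ be a finite sum with $b_j>0$ and $\varsigma\le\hat k$ almost everywhere. Put
$$w_j=\tau_j^d\min(1,\tau_j/r_n)^{r_n},\qquad w=\sum_jb_jw_j,\qquad g=\frac1w\sum_jb_jw_jg_{\tau_j}.$$
Then $g$ interpolates $D$. By Cauchy–Schwarz, $|\hat g|^2\le w^{-2}\varsigma\sum_jb_jw_j^2|\hat g_{\tau_j}|^2$. Since $\|g_{\tau_j}\|^2_{L_2}\le Cn/w_j$, it follows that $\|g\|_k^2\le Cn/w$. Moreover,
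$$|B_1|\,w\ge\int\varsigma(\xi)\min(1,|\xi|/r_n)^{r_n}\,d\xi .$$
The superlevel sets of $\hat k$ are balls, so such step functions increase to $\hat k$ almost everywhere. We can therefore make the right side at least $T_k(r_n)/2$. This proves the upper bound.

We record a variant. Let $L\ge1$ with $t_k(Lr_n)>0$, and approximate $\min(\hat k,\hat k(Lr_n))$ instead. Then all $\tau_j\ge Lr_n$, and we can arrange $|B_1|w\ge t_k(Lr_n)/2$. As $g$ is a convex combination of the $g_{\tau_j}$, it is an interpolant with
$$\|g\|_k^2\le\frac{Cn}{t_k(Lr_n)},\qquad\|g\|_{L_2}^2\le CL^{-d}.\tag{D.1}$$

**Step 2: Lower bound.** Let $I=\{i:N_i\le b\}$. On (A.1), a large constant $b$ ensures $\sum_{i\notin I}\varepsilon_i^2\le\sigma^2n/8$. Put $r=an^{1/d}$, with $n$ so large that $r\ge1$. Let $H$ be the orthogonal projection of $\mathbb R^I$ onto $\{(g(x_i))_{i\in I}:g\in V_r\}$.

Given the inputs, $|H\varepsilon_I|^2$ has mean and variance at most $C\operatorname{tr}H\le Ca^dn$. For small $a$, with probability $1-O(1/n)$ we therefore have $|H\varepsilon_I|^2\le\sigma^2n/8$, and also $\sum_i\varepsilon_i^2\ge3\sigma^2n/4$. Then $v=\varepsilon_I-H\varepsilon_I$, extended by zero, has $|v|^2\ge\sigma^2n/2$.

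Write $f_{\infty,0}=Q+h$ as in Lemma C.1. We have $h(x_i)=\varepsilon_i+(f^*-Q)(x_i)$, so $\sum_iv_ih(x_i)=|v|^2$. The lemma gives $|v|^2\le Cb(1+a^{-d})T_k(r)\|f_{\infty,0}\|_k^2$, as required. ∎

## E Proofs of Theorems 1 and 3 and of Corollary 4

*Proof of Theorem 1.* Apply Proposition 7 with $r=Lr_n$, then (N) and the upper bound in Theorem 8. This gives
$$c_{\rm fit}^2\le CL^d\,\mathcal E(f)+C\,C_{\rm norm}^2\frac{T_k(Lr_n)}{T_k(r_n)}.$$
If $c$ in (2) is small enough, the last term is at most $c_{\rm fit}^2/2$. ∎

**Lemma E.1 (A converse).** *Let $d\ge3$ and let (D) hold. Fix a monotone $k$ with $f^*\in\mathcal H_k$, and fix $c_{\rm fit}$ and $C_{\rm norm}$. There is $C_3$, independent of $c_{\rm fit}$ and $C_{\rm norm}$, with the following property. Along any sequence of sample sizes $n\to\infty$ and numbers $L=L(n)\ge1$ with*
$$C_{\rm norm}^2\,t_k(Lr_n)\ge C_3\,c_{\rm fit}^2\,T_k(an^{1/d}),$$
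*with probability tending to one some $f$ with (O) and (N) has $\mathcal E(f)\le Cc_{\rm fit}^2L^{-d}$.*

*Proof.* The distribution of $(x,\varepsilon)$ also satisfies (D). Let $g$ be the interpolant of the noise from (D.1), and put $f=f^*+c_{\rm fit}g$. The risk bound follows from (D.1). Since $R_D(f)=(1-c_{\rm fit})^2\frac1n\sum_i\varepsilon_i^2$, the law of large numbers gives (O). Finally,
$$\|f\|_k\le\|f^*\|_k+c_{\rm fit}\sqrt{Cn/t_k(Lr_n)},\qquad\|f_{\infty,0}\|_k^2\ge cn/T_k(an^{1/d})\to\infty .$$
For large $C_3$ and large $n$, each of the two terms is at most $\frac12C_{\rm norm}\|f_{\infty,0}\|_k$. ∎

*Proof of Theorem 3.* If (T) holds, then $\limsup_rT_k(L_0^jr)/T_k(r)\to0$ as $j\to\infty$. So (2) holds for a fixed $L$ and all large $n$, and Theorem 1 applies.

If (T) fails, then for every $j\ge2$ there is $u_j\ge j$ with $T_k(2ju_j)\ge T_k(u_j)/2$. By (1), $t_k(ju_j)\ge T_k(u_j)/4$. Let $n_j$ be the least integer with $an_j^{1/d}\ge u_j$, and put $L_j=ju_j/r_{n_j}$. Then $L_j\to\infty$ and $t_k(L_jr_{n_j})\ge T_k(an_j^{1/d})/4$. Apply Lemma E.1 with $c_{\rm fit}=1$ and $C_{\rm norm}^2=4C_3$. It gives interpolants with (N) whose excess risk tends to zero along $(n_j)$. ∎

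*Proof of Corollary 4.* (i) We have $\hat k_\gamma(\xi)=\gamma^d\hat k(\gamma\xi)$ and $t_{k_\gamma}(r)=t_k(\gamma r)$. Let $\vartheta\in(0,1)$ be so small that $t_k(\vartheta)\ge t_k(0)/2$.

If $\gamma r_n<\vartheta$, then boundedness of $\hat k$, (N) and Theorem 8 give
$$\|f\|^2_{L_2(P_X)}\le C\gamma^d\|f\|_{k_\gamma}^2\le C\,C_{\rm norm}^2\,\gamma^dn/t_k(\vartheta)\le C\,C_{\rm norm}^2\vartheta^d .$$
Decrease $\vartheta$ until this is at most $\frac14\|f^*\|^2_{L_2(P_X)}$. Then $\mathcal E(f)\ge\frac14\|f^*\|^2_{L_2(P_X)}$.

If $\gamma r_n\ge\vartheta$ and $L\ge2/\vartheta$, then (T') at $r=\gamma r_n/\vartheta$ and (1) give
$$T_{k_\gamma}(Lr_n)\le\big(C(L\vartheta/2)^{-\beta}+2^{1-L}\big)\,T_{k_\gamma}(r_n).$$
So a single fixed $L$ satisfies (2) for all these $\gamma$, and Theorem 1 applies.

(ii) For large $r$, the Gaussian kernel has $t_k(5r/2)\le e^{-cr^2}t_k(r)$. By (1), $T_k(5r)\le2\cdot16^{-r}T_k(r)$. The last sentence of Theorem 9 and $r_n\ge n^{1/d}$ give
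$$T_k(5r_n)\|f\|_k^2/n\le Cn^8(e^2/16)^{n^{1/d}}\to0 .$$
Now apply Proposition 7 with $r=5r_n$. ∎

## F Proof of Theorem 5

Since $\Omega$ is Lipschitz, $H^s(\Omega)$ is the space of restrictions of $H^s(\mathbb R^d)$, with equivalent quotient norm. At the cost of a constant factor in $C_{\rm norm}$, we may thus assume $\hat k(\xi)=(1+|\xi|^2)^{-s}$. For $r\ge2s$, both $t_k(r)$ and $T_k(r)$ are then of order $r^{d-2s}$.

**Step 1: Bump functions.** We use disjoint bumps, as in Rakhlin and Zhai (2019) and Karhadkar et al. (2026). Fix a smooth $\phi$ supported in the open unit ball with $\phi(0)=1$. If $\delta_i\le1$ and the summands of $g=\sum_iv_i\phi((\cdot-x_i)/\delta_i)$ have disjoint supports, then
$$\|g\|_{H^s}^2\le C\sum_iv_i^2\delta_i^{d-2s}.\tag{F.1}$$

To see this, fix an integer $l>s$, and let $g_j$ be the part of $g$ with frequencies in $\{2^j\le1+|\xi|<2^{j+1}\}$. Estimate the bumps with $\delta_i<2^{-j}$ in $L_2$ and the others in $H^l$. Both squared norms add over disjoint supports, so
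$$\|g_j\|_{L_2}^2\le C\sum_iv_i^2\delta_i^d\min\big(1,(2^j\delta_i)^{-2l}\big).$$
Multiplying by $4^{js}$ and summing over $j\ge0$ gives (F.1).

**Step 2: Proof of (i).** We claim that $\|f_{\infty,0}\|_k^2\le Cn^{2s/d}$ with probability $1-O(n^{-\kappa})$. If $2s-d\ge2$, then $\alpha=d/2$ and this is Theorem 8.

Otherwise $\alpha=d/(2s-d)$. Let $2\delta_i$ be the minimum of $n^{-1/d}$ and the distance from $x_i$ to the nearest other input of $\Pi$. Under Mecke's formula, $\mathbb P(n^{1/d}\delta_i<u)\le Cu^d$. So the score $y_i^2(n^{1/d}\delta_i)^{d-2s}$ has a bounded moment of any order $m\in(1+\kappa,\min(\alpha,5/2))$. Lemma A.1 and (F.1) with $v_i=y_i$ prove the claim.

Proposition 7 with $r=Ln^{1/d}$ now gives
$$c_{\rm fit}^2\le CL^d\,\mathcal E(f)+CL^{d-2s}C_{\rm norm}^2 .$$
Taking $L=C'(C_{\rm norm}/c_{\rm fit})^{2/(2s-d)}$ with $C'$ large proves (i).

**Step 3: Proof of (ii).** Apply Lemma E.1 with $L=c'(C_{\rm norm}/c_{\rm fit})^{2/(2s-d)}$ and $c'$ small. We have $L\ge1$ once $C_{\rm norm}$ exceeds a constant.

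**Step 4: Close pairs inflate the norm.** Let $d\le2$, $s\ge d$, and assume (D1). We show that, with probability tending to one,
$$\|f_{\infty,0}\|_k^2\ge c\,n^{2s/d}\log\log n.\tag{F.2}$$

Let $U=(0,1)^d$, and let $|\cdot|_s$ be the top-order Sobolev–Slobodeckij seminorm on $U$. The Bramble–Hilbert lemma, in the fractional version of Dupont and Scott (1980), gives $\inf_Q\|g-Q\|_{H^s(U)}\le C|g|_s$, where $Q$ ranges over polynomials of degree less than $s$.

Choose disjoint balls $U_0,U_1,\dots,U_J\subset U$. Take $U_1,\dots,U_J$ centered at a unisolvent set for these polynomials, and so small that interpolation at any points $z_l\in U_l$ is uniformly stable. With the Sobolev embedding, we obtain
$$\|g\|_{H^s(U)}\le C\Big(|g|_s+\max_{1\le l\le J}|g(z_l)|\Big).$$
Let $|z-z'|\le2^{-j}$ with $j\ge1$. Extending $g$ to $\mathbb R^d$ and applying Cauchy–Schwarz in frequency gives
$$|g(z)-g(z')|^2\le C\|g\|^2_{H^s(U)}\int\frac{\min(1,4^{-j}|\xi|^2)}{(1+|\xi|^2)^{d}}\,d\xi\le Cj2^{-jd}\|g\|_{H^s(U)}^2 .$$
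The first inequality uses $s\ge d$, and the second uses $d\le2$.

Place at least $cn$ disjoint cubes of side $n^{-1/d}$ in $\Omega$, and rescale each to $U$. Say that a cube has *type $j$* if it contains exactly $J+2$ samples, arranged as follows:

- one lies in each of $U_1,\dots,U_J$ and has $|y|\le1$;
- two lie in $U_0$, at a distance in $(2^{-j-1},2^{-j}]$, and their labels differ by at least $1$.

Let $j\ge j_0$, for a large constant $j_0$. By the last two displays, every interpolant has rescaled seminorm $|g|_s^2\ge c2^{jd}/j$ on a cube of type $j$.

By (D1), each cube has type $j$ with probability at least $c2^{-jd}$. Changing one sample changes the number of such cubes by at most two. By McDiarmid's inequality, there are at least $cn2^{-jd}$ of them for every $j_0\le j\le(\log_2n)/(4d)$, except with probability $O(e^{-c\sqrt n}\log n)$.

Squared seminorms are superadditive over disjoint cubes, and undoing the rescaling multiplies them by $n^{2s/d-1}$. Hence $\|f_{\infty,0}\|_k^2\ge cn^{2s/d}\sum_j1/j$, with $j$ in the above range. This is (F.2).

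**Step 5: Proof of (iii).** Define $\vartheta_n\to0$ by $\vartheta_n^{d-2s}=\sqrt{\log\log n}$, and put $\delta=\vartheta_nn^{-1/d}$. Let $I$ index the inputs with no other input within distance $2\delta$, and set
$$f_n=f^*+\sum_{i\in I}\varepsilon_i\,\phi((\cdot-x_i)/\delta).$$
Since $\mathbb P(i\notin I)\le C\vartheta_n^d$, we have $\mathbb ER_D(f_n)\le C\vartheta_n^d$. The bumps are disjoint, so $\mathbb E\,\mathcal E(f_n)\le C\vartheta_n^d$. By (F.1), $\mathbb E\|f_n\|_k^2\le Cn^{2s/d}\sqrt{\log\log n}$. Markov's inequality and (F.2) finish the proof. ∎
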